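# Cost-Aware Learning of Causal Graphs with the Fewest Possible Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orienting a chordal essential graph with chromatic number $\chi$ takes $m=\lceil\log\chi\rceil$ nonadaptive interventions. We ask how well the cost of a design of this size can be minimized. We first show that when $\chi=2^m$, the best polynomial time approximation ratio is $(\frac12+o(1))m$, unless $\mathrm{FPT}=\mathrm{W}[1]$. The lower bound holds even for interval graphs with unit costs. We then study how the ratio falls with the number $\sigma=2^m-\chi$ of spare colors. On interval graphs, under the Exponential Time Hypothesis, the best ratio is $\Theta(m/(\sigma+1))$ whenever $\sigma\le m^{1-\delta}$ for a fixed $\delta>0$. The number of spare colors needed there for a constant ratio has order between $m\log m$ and $m\log^2m$.

## 1 Introduction

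Observational data usually leaves some edges of a causal graph unoriented, and experiments are needed to orient them. Each experiment has to be set up, and each variable randomized in it has a price. A scientist would therefore like a design that is both small and cheap.

Either goal alone is easy. The smallest design has $\lceil\log\chi\rceil$ interventions, where $\chi$ is the chromatic number of the unoriented part of the graph, and it can be found efficiently [4, 8]. The cheapest design of unrestricted size can also be found efficiently [11].

Lindgren, Kocaoglu, Dimakis, and Vishwanath [13] studied the cheapest design with at most $m$ interventions on $n$ variables. They proved that finding it is NP-hard, and they gave a $(2+\varepsilon)$-approximation when $m\ge\log\chi+\log\log n+5$. The extra interventions enter their proof only to ensure that a greedy coloring has room to finish. It is natural to suspect that a better algorithm could do without them.

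We show that no efficient algorithm can, under standard assumptions. At the minimum size, the difficulty depends on how far $\chi$ lies below the next power of two.

Our contributions:

- We determine the approximation threshold when $\chi=2^m$. It is $m/2$, which is the ratio obtained by choosing the untouched variables optimally and labeling the other color classes at random.
- We prove lower bounds in terms of $\sigma=2^m-\chi$. They rule out a constant ratio whenever $\sigma=o(m\log m)$.
- We give an algorithm for interval graphs that matches these bounds up to a constant factor for $\sigma\le m^{1-\delta}$. It has a constant ratio once $\sigma=\Omega(m\log^2m)$.

## 2 Minimum Cost Intervention Design

### 2.1 Graph Theory and Complexity Concepts

A graph is *chordal* if it has no induced cycle of length four or more. An *interval graph* is the intersection graph of a family of real intervals. Interval graphs are chordal, and the chromatic number of a chordal graph equals its clique number. A chordal graph on $n$ vertices has at most $n$ maximal cliques. These cliques, a minimum coloring, and a maximum cost independent set [7] can all be found in polynomial time. We write $\alpha$ for the independence number, and logarithms have base two.

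We use three standard hypotheses: $\mathrm P\ne\mathrm{NP}$, $\mathrm{FPT}\ne\mathrm W[1]$, and the Exponential Time Hypothesis (ETH) [9]. The second says that $k$-clique has no algorithm with running time $f(k)n^{O(1)}$ for computable $f$. ETH excludes a $2^{o(\nu)}$ time algorithm for 3SAT on $\nu$ variables, and it implies the other two.

### 2.2 Intervention Designs and Spare Colors

We assume that there are no latent variables. The undirected part $G=(V,E)$ of an essential graph is chordal, and every chordal graph occurs in this way [13]. Nonadaptive interventions $I_1,\dots,I_m\subseteq V$ are guaranteed to orient $G$ exactly when every edge has precisely one endpoint in some $I_i$ [11]. Equivalently, the membership vectors of the vertices form a proper coloring.

We call the elements $z\in\{0,1\}^m$ *colors*. The *weight* $|z|$ is the number of ones in $z$.

**Definition 1 (Minimum Cost Intervention Design [11]).** The input is a chordal graph $G$, vertex costs $w_v\ge0$, and an integer $m\le n$ with $2^m\ge\chi$. The task is to find a proper coloring $c:V\to\{0,1\}^m$ minimizing
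$$\mathrm{cost}(c)=\sum_{v\in V}w_v\,|c(v)|.$$
We denote the minimum by $\mathrm{OPT}$.

**Definition 2 (Spare Colors).** The number of *spare colors* of an instance is $\sigma=2^m-\chi$.

All of our hard instances have $\sigma<2^{m-1}$, so their $m$ is the least feasible number of interventions. Our lower bounds apply even to algorithms whose guarantee holds only for sufficiently large $m$.

## 3 Related Work

Kocaoglu, Dimakis, and Vishwanath [11] introduced the problem. They proposed greedy heuristics for chordal graphs and for interval graphs. The closest work to ours is that of Lindgren et al. [13]. Their NP-hardness proof builds on Kroon et al. [12] and covers interval graphs with unit costs, but it does not exclude any constant ratio greater than one. Their approximation guarantee requires $2^m\ge32\chi\log n$. We know of no published inapproximability result for Definition 1.

Addanki, McGregor, and Musco [1] rule out a ratio of $o(\log n)$ on arbitrary graphs, assuming that 3-colorable graphs cannot be efficiently colored with $n^{o(1)}$ colors. That argument rests on the difficulty of coloring, which is easy on chordal graphs. Jansen [10] proved strong inapproximability for the optimum cost chromatic partition problem on interval graphs. In that problem the reduction chooses the prices of the colors, while here they are fixed Hamming weights.

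Our reductions use two known ideas. The first is the correspondence between colorings of interval graphs and arc-disjoint paths in acyclic digraphs, as used by Marx [16]. The second comes from the two-commodity flow reduction of Even, Itai, and Shamir [6], where a single path encodes choices by blocking other paths. We add a way to turn blocked paths into a steady loss of cheap colors, and a way to charge for the use of spare colors.

Our algorithm starts from a linear program with clique constraints, as does the work of DeHaan and Friggstad [5] on colorable subgraphs. Its rounding step combines the bit-by-bit method of discrepancy theory [15] with balanced colorings of intervals [2].

## 4 Hardness of Approximating Minimum Cost Intervention Design

We begin with the case of no spare colors.

**Theorem 3.** *Fix $0<\varepsilon<\frac12$. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial time algorithm has ratio $(\frac12-\varepsilon)m$ on instances with $\chi=2^m$. This holds even for interval graphs in which every vertex has cost $1$.*

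These instances have $m=\Theta(\log n)$. If costs are allowed, they have $m=\log n-O(1)$.

The proof is in Appendix B, and its idea is as follows. When every color is in use at every point of the line, each color follows a path through an acyclic network. We make some intervals so expensive that they must receive the zero color. The path of that color then blocks other paths, so that the colors that cross a certain gadget correspond to an independent set of a given graph $F$.

We chain many copies of the gadget and place $k$ paying intervals in front of each. If $\alpha(F)\ge k$, the same $k$ colors of weight one serve all the copies. If $\alpha(F)$ is much smaller than $k$, almost every paying interval needs a new color, and almost all colors have weight close to $m/2$.

A spare color lets a path step around a blockage. We can charge for each such step, which gives the following tradeoff.

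**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma(m)$ be an integer function, computable in time $2^{O(m)}$, with $0\le\sigma(m)\le\binom m2$. Consider interval graph instances with $\sigma=\sigma(m)$ spare colors, and put*
$$\mu=2+\frac{m\log m}{\sigma+1}.$$

*(a) Under ETH, no polynomial time algorithm has ratio $c_0\,\mu/\log\mu$.*

*(b) If $\sigma=o(m)$, no polynomial time algorithm has a constant ratio unless $\mathrm P=\mathrm{NP}$.*

This is also proved in Appendix B. The bound in (a) is always $\Omega(m/(\sigma+1))$. Near $\sigma=m$ it is larger, because we can superimpose many networks that use colors of very different weights and need spare colors at the same time.

## 5 Approximation Guarantees with Few Spare Colors

The constant in Theorem 3 is optimal, even for general chordal graphs and general costs.

**Proposition 5.** *Minimum cost intervention design can be approximated in polynomial time within $\frac m2\cdot\frac{2^m}{2^m-1}$.*

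For interval graphs we can do better as $\sigma$ grows. Let $m\ge5$ and $\sigma\ge1$, fix an integer $\rho\ge2$, and put
$$r=\lceil\log_\rho(m/2)\rceil,\qquad \bar\sigma=\min\left\{\sigma,\tbinom m2\right\},\qquad \lambda=\frac{r(r+1)}{\bar\sigma}.$$

Split the weights $1,\dots,m$ into $r$ *bands* by cutting after $\rho,\rho^2,\dots,\rho^{r-1}$. Let $a_j$ and $d_j$ be the least and greatest weights of band $j$, and let $n_j$ be the number of colors with weight in that band. Band $0$ consists of the zero color, so $a_0=0$ and $n_0=1$. We use the relaxation
$$\min\sum_{v,j}w_va_jx_{vj}\quad\text{subject to}\quad x\ge0,\quad\sum_{j=0}^rx_{vj}=1,\quad\sum_{v\in K}x_{vj}\le n_j,\tag{LP}$$
where $K$ ranges over the maximal cliques.

> **Algorithm 1: Band Rounding for Interval Graphs**
>
> 1. If $\lambda>1$, return the coloring of Proposition 5.
> 2. Solve (LP), and write $(x_{v0})_v$ as a convex combination of independent sets.
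> 3. Put $y_{vj}=x_{vj}/(1-x_{v0})$ whenever $j\ge1$ and $x_{v0}<1$. Give the zero color to the set $S$ in the combination that minimizes $\sum_{v\notin S}\sum_{j\ge1}w_va_jy_{vj}$.
> 4. Let $\pi$ be the distribution on bands $1,\dots,r$ with $\pi_j$ proportional to $n_j+1-\bar\sigma/r$. For $v\notin S$, put $y'_{vj}=(1-\lambda)y_{vj}+\lambda\pi_j$.
> 5. Round $y'$ to an assignment of vertices to bands by Lemma 8. Color each part with the colors of its band.

**Theorem 6.** *On interval graphs, Algorithm 1 runs in polynomial time and returns a proper coloring of cost at most*
$$\left(2\rho+\frac{r(r+1)m}{\bar\sigma}\right)\mathrm{OPT}.$$

Both results are proved in Appendix A. Step 4 uses the spare colors to open a little room in every band, and this room absorbs the rounding error of step 5.

**Corollary 7.** *Assume ETH and consider interval graphs. For fixed $\delta>0$ and $\sigma\le m^{1-\delta}$, the best polynomial time ratio is $\Theta(m/(\sigma+1))$. A constant ratio is achievable when $\sigma=\Omega(m\log^2m)$ and is not achievable when $\sigma=o(m\log m)$.*

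*Proof.* The lower bounds follow from Theorem 4(a). For $\sigma=0$ use Proposition 5. For $1\le\sigma\le m^{1-\delta}$ take $\rho=2+\lfloor m/\sigma\rfloor$, so that $r\le\lceil1/\delta\rceil$. For the constant ratio take $\rho=2$. ∎

We do not close the factor $\log m$ between the two thresholds in Corollary 7. Our lower bounds apply to all chordal graphs, but Theorem 6 is proved only for interval graphs.

Finally, there is a reason why the bounds of order $m$ assume more than $\mathrm P\ne\mathrm{NP}$. Fix $\ell<m$, and let $N=O(m^\ell)$ be the number of colors of weight at most $\ell$. Consider partial colorings with these colors that leave at most $2^m-N$ vertices of every clique uncolored, and charge an uncolored vertex $(\ell+1)w_v$. The cheapest one costs at most $\mathrm{OPT}$. Dynamic programming on a clique tree finds it with at most $(n+1)^N$ states per clique, and completing it with the other colors gives ratio $m/(\ell+1)$. For $m=O(\log n)$ this takes quasi-polynomial time. An NP-hardness proof for a ratio $\Omega(m)$ would therefore put NP in quasi-polynomial time.

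---

# Appendix

## A Proof of the Approximation Guarantees

### A.1 Chordal Graphs

*Proof of Proposition 5.* Let $\mathcal K$ be the possibly empty family of cliques of size $2^m$. In any feasible coloring, the vertices of color zero form an independent set that meets every member of $\mathcal K$.

We can find a maximum cost set $S$ with this property. For each member of $\mathcal K$, add $w(V)+1$ to the cost of each of its vertices, and then compute a maximum cost independent set. By the choice of $S$, we have $\mathrm{OPT}\ge w(V\setminus S)$.

The graph $G-S$ has clique number below $2^m$, so we can split it into at most $2^m-1$ independent sets. A random injection of these sets into the nonzero colors gives each set expected weight $m2^{m-1}/(2^m-1)$. Giving the lightest colors to the costliest sets does at least as well. ∎

### A.2 Interval Graphs

A *fractional assignment* gives each vertex $v$ a probability distribution $(y_{vj})$ on bands $1,\dots,r$. Its *price* is $\sum_{v,j}w_vd_jy_{vj}$. The *load* of band $j$ on a clique $K$ is $\sum_{v\in K}y_{vj}$.

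**Lemma 8.** *On an interval graph, a fractional assignment can be made integral in polynomial time, without raising its price and without raising any load by more than $r$.*

*Proof.* Represent the graph by intervals with distinct endpoints. It suffices to control the loads on the cliques formed by all intervals through a point, since these include the maximal cliques, which are the only ones we use.

Any subfamily of the intervals has signs $\xi_v=\pm1$ whose sum over the intervals through any point lies in $\{-1,0,1\}$; see [2]. To find them, match the first endpoint with the second, the third with the fourth, and so on. Also match the two ends of each interval. The union of two matchings is bipartite, so we can give opposite signs to all matched pairs. Give each interval the sign of its left end. The sum at a point is then the sum of the signs of the endpoints to its left, and these cancel in pairs except possibly for the last.

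Choose the least $B$ with $2^B\ge nr$. Round each $y_{vj}$ with $j\ge2$ down to a multiple of $2^{-B}$, and move the remainder to band $1$. This does not raise the price, and it raises loads by at most $1$.

Now do the following for $\beta=B,\dots,1$. All entries are multiples of $2^{-\beta}$, and each vertex has an even number of entries that are odd multiples. Pair these entries up. For each $i<j$, take signs as above for the vertices whose entries $i$ and $j$ are paired. Add $\xi_v2^{-\beta}$ to $y_{vi}$ and subtract it from $y_{vj}$, reversing all these signs if the price would otherwise rise.

All entries are now nonnegative multiples of $2^{1-\beta}$, and each load has changed by at most $(r-1)2^{-\beta}$. The total increase is at most $1+(r-1)=r$. ∎

*Proof of Theorem 6.* If $\lambda>1$, the claimed ratio exceeds $m$ and Proposition 5 suffices. Assume $\lambda\le1$.

Since $\rho^{r-1}<m/2\le\rho^r$, every band $j\ge1$ satisfies $d_j\le2\rho a_j$ and contains a weight between $2$ and $m-2$. Hence $n_j\ge\binom m2\ge\bar\sigma$, and $\pi$ is well defined.

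The value of (LP) is at most $\mathrm{OPT}$. The clique matrix of an interval graph is totally unimodular, so the convex combination in step 2 exists and can be found in polynomial time. A random set from this combination omits $v$ with probability $1-x_{v0}$. The average of the quantity minimized in step 3 is therefore the value of (LP). Since $a_j\ge1$ for $j\geq 1$, we get
$$w(V\setminus S)\le\sum_{v\notin S}\sum_{j\ge1}w_va_jy_{vj}\le\mathrm{OPT}.$$
It follows that the price of $y'$ is at most $(2\rho+\lambda m)\,\mathrm{OPT}$.

It remains to check feasibility. We have $y_{vj}=x_{vj}+x_{v0}y_{vj}\le x_{vj}+x_{v0}$, so under $y$ every load of band $j$ is at most $n_j+1$. Also
$$\sum_{j=1}^r(n_j+1-\bar\sigma/r)=2^m-1+r-\bar\sigma\ge\chi,$$
so $\chi\pi_j\le n_j+1-\bar\sigma/r$. Under $y'$, every load of band $j$ is thus at most $n_j+1-\lambda\bar\sigma/r=n_j-r$.

After rounding, the vertices in band $j$ induce an interval graph with clique number at most $n_j$. They can be colored within their band, and the cost is at most the price. ∎

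## B Proof of Hardness

### B.1 Background

We reduce from independent set. Throughout, $F$ is a graph without isolated vertices, $1\le k\le|V(F)|$, and $h=6|E(F)|+2$. We use two known results.

**Theorem 9 ([3, 17]).** *There are a constant $0<\gamma<1$ and a polynomial time map from 3SAT formulas to pairs $(F,k)$ such that $\alpha(F)\ge k$ if the formula is satisfiable, and $\alpha(F)\le k-\gamma h$ otherwise.*

This is the gap version of independent set on graphs of bounded degree.

**Theorem 10 ([14]).** *Fix $\eta>0$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm with running time $f(k)h^{O(1)}$, for computable $f$, distinguishes $\alpha(F)\ge k$ from $\alpha(F)\le\eta k$.*

Lin states this for cliques. We take the complement and add a universal vertex, which removes isolated vertices.

We say that a reduction has *gap* $\Gamma$ if it outputs an instance and a number $\theta>0$ such that $\mathrm{OPT}\le\theta$ in the first case and $\mathrm{OPT}\ge\Gamma\theta$ in the second. Any algorithm with ratio below $\Gamma$ then distinguishes the cases.

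Let $\Phi(X)$ be the least total weight of $X$ distinct colors. By Hoeffding's inequality, for $0<\eta<\frac12$ at most $2^me^{-2\eta^2m}$ colors have weight below $(\frac12-\eta)m$. Thus
$$\Phi(X)\ge\left(\tfrac12-\eta\right)m\left(X-2^me^{-2\eta^2m}\right).\tag{1}$$
Taking $\eta=\frac14$ gives, as $m\to\infty$,
$$\Phi(X)\ge\tfrac m4\,(X-o(T))\qquad\text{whenever }T\ge 2^m/(2m^3).\tag{2}$$

### B.2 From Networks to Interval Graphs

**Definition 11 (Network).** A *network* has nodes $1,\dots,T$ and a multiset $A$ of arcs $(i,j)$ with $i<j$, each with a nonnegative cost. We regard an arc as an open interval. A *coloring* of the network gives different colors to intersecting arcs, and its cost is defined as before.

The arcs of one color are ordered from left to right, and the *successor* of an arc is the next arc of its color. An arc is *final* if it has no successor. It is a *jump* if it has a successor that does not start at its head.

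Each color has at most one final arc. A coloring without jumps is a partition of the arcs into directed paths with distinct colors.

**Lemma 12.** *Let $g\ge0$, and suppose a network satisfies $|A|+\sigma(T+1)\le2^m$. We can construct an interval graph with at most $3\cdot2^m$ vertices and $\chi=2^m-\sigma$, in time polynomial in $2^m$ and the input size, such that the following hold.*

*(a) If the network has a coloring $c$ without jumps that avoids a set $Q$ of $\sigma$ colors, then*
$$\mathrm{OPT}\le\mathrm{cost}(c)+gT\sum_{z\in Q}|z|.$$

*(b) The network has a coloring $c$, with some number $J$ of jumps, such that*
$$\mathrm{OPT}\ge\mathrm{cost}(c)+g\,\Phi(J).$$
*If $\sigma=0$, then $J=0$.*

*Proof.* Start with the arcs, keeping their costs. At every node $i$ add $\sigma$ copies of $(i-\frac14,i+\frac14)$, each of cost $g$. Call these *guards*.

For each arc or guard $(a,b)$, add its *prefix* $(0,a)$ and its *suffix* $(b,T+1)$. Also add $2^m-|A|-\sigma(T+1)$ copies of the *full* interval $(0,T+1)$. Prefixes, suffixes, and full intervals have cost zero.

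Every point of $(0,T+1)$ that is not an endpoint lies in exactly $2^m-\sigma$ intervals, and no point lies in more. Hence $\chi=2^m-\sigma$.

(a) Give the guards at each node the colors of $Q$. For a color class $e_1,\dots,e_p$ of $c$, listed along its path, give the same color to the prefix of $e_1$ and the suffix of $e_p$. For $1\le i<p$, the prefix of $e_{i+1}$ and the suffix of $e_i$ are disjoint, and we give this pair a new color. Give a new color to the prefix and suffix of each guard, and a new color to each full interval.

This uses $|A|+\sigma+\sigma T$ colors apart from the full intervals, so $2^m$ colors in total. Its cost is as claimed.

(b) Take an optimal coloring, and let $c$ be its restriction to the arcs. Suppose that $J_i$ jumps have head $i$. These jumps and the guards at $i$ pairwise intersect, so they have $J_i+\sigma$ distinct colors.

The color of such a jump is absent at the point $i+\frac12$, for the following reasons.

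- No guard contains this point.
- A prefix or full interval containing it meets the jump.
- A suffix containing it meets the successor of the jump.
- An arc of this color containing it would be a successor starting at $i$.

Exactly $\sigma$ colors are absent at $i+\frac12$. So at least $J_i$ colors of the guards at $i$ are present there. Each is on an interval that contains $i+\frac12$ and misses the guards at $i$, and such an interval is a suffix starting at $i+\frac14$. These colors therefore appear on no guard of a later node.

Summing over $i$, the guards carry at least $J$ distinct colors. Both claims follow. ∎

### B.3 The Independent Set Gadget

The network $H$ has $h$ nodes. The first is $s$ and the last is $t$. Between them, for each edge $e=uv$ of $F$ in turn, come the nodes
$$p_e,\ u_e^-,\ u_e^+,\ v_e^-,\ v_e^+,\ q_e.$$

Each vertex $u$ of $F$ has a *lane*. This is a directed path from $s$ to $t$ that visits all the nodes $u_e^-,u_e^+$ in order. For every edge $e$ and each endpoint $u$ of $e$, we also add the arcs $p_e\to u_e^-$ and $u_e^+\to q_e$. There are $|V(F)|+8|E(F)|\le2h$ arcs.

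Suppose a larger colored network contains a copy of $H$. Designate as *entry arcs* $k$ arcs with head $s$, and one arc with head $p_e$ for each $e$. None of these belongs to the copy. The *trace* of an entry arc is the longest monochromatic directed path that begins with it and continues with arcs of the copy.

A trace entering at $s$ *fails* if it does not reach $t$. A trace entering at $p_e$ *fails* if it has fewer than three arcs, in which case it ends at $p_e$ or at a node $u_e^-$.

**Lemma 13.** *(a) If $\alpha(F)\ge k$, then $H$ contains $k$ paths from $s$ to $t$ and one path from $p_e$ to $q_e$ for each $e$, all arc-disjoint.*

*(b) In any coloring, the traces of a copy are arc-disjoint, and at least $k-\alpha(F)$ of them fail.*

*Proof.* (a) Take the lanes of an independent set of size $k$. For each edge $e$, choose an endpoint $u$ outside this set and take the path $p_e\to u_e^-\to u_e^+\to q_e$.

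(b) At most one arc of a given color ends at any node. Two traces with a common arc therefore agree as we walk backwards from it, until one of them reaches its entry arc. That arc is outside the copy, so it is the entry arc of both, and the traces are equal.

No arc of $H$ leaves $q_e$, so the lanes are the only paths from $s$ to $t$ in $H$. Let $U$ be the set of vertices whose whole lane lies on a trace. Then $k-|U|$ traces entering at $s$ fail.

If $e=uv$ has both ends in $U$, the arcs $u_e^-\to u_e^+$ and $v_e^-\to v_e^+$ are both taken, so the trace entering at $p_e$ fails. The set $U$ spans at least $|U|-\alpha(F)$ edges. Adding the two counts proves the claim. ∎

### B.4 A Chain of Gadgets

Place $R$ copies of $H$ one after another on the nodes $2,\dots,T$, where $T=Rh+1$. Their arcs have cost zero. We add two more kinds of arcs.

- For each copy, $k$ parallel *toll* arcs of cost $1$ run from the node just before its $s$ to its $s$.
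- List the pairs $(p_e,q_e)$ of all copies from left to right. A *spine* arc of cost $mT$ runs from node $1$ to the first $p_e$, and from each $q_e$ to the first node of the next pair.

We call this network the *chain*. It has at most $3T$ arcs.

**Lemma 14.** *(a) If $\alpha(F)\ge k$, the arcs of the chain can be partitioned into directed paths so that one path contains all spine arcs and $k$ other paths contain all toll arcs.*

*(b) A coloring of the chain with $J$ jumps and cost below $mT$ uses at least $R(k-\alpha(F))-J-1$ distinct colors on the toll arcs.*

*Proof.* (a) Join the paths of Lemma 13(a) through the spine and toll arcs. Let every remaining arc be a path by itself.

(b) All spine arcs have color zero. Every toll arc intersects a spine arc, so it has a nonzero color. Use the toll and spine arcs as entry arcs. By Lemma 13, there are at least $R(k-\alpha(F))$ failed traces, and they are arc-disjoint.

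The last arc of a failed trace is a jump or is final. Otherwise its color would continue directly on an arc outside the copy. Such an arc is a toll arc leaving $t$ or a spine arc leaving some $q_e$. But no failed trace ends at $t$, and a failed trace that ends at $q_e$ entered at $s$, so its color is nonzero.

At most $J$ of these last arcs are jumps. The others are final, so they have distinct colors. Each of those colors is zero or appears on a toll arc. ∎

*Proof of Theorem 3.* Let $\eta=\varepsilon/3$, and let $(F,k)$ be an instance of the problem in Theorem 10. Put
$$m=k+\lceil C\log h\rceil,\qquad R=\lfloor2^m/(4h)\rfloor.$$
For a sufficiently large constant $C$, we have $3T\le2^m$ and $1+2^me^{-2\eta^2m}\le\eta R$. Apply Lemma 12 to the chain with $\sigma=0$.

Suppose $\alpha(F)\ge k$. Give the spine path the zero color, and give the $k\le m$ toll paths colors of weight one. Give the other paths any distinct remaining colors. This shows $\mathrm{OPT}\le Rk$.

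Suppose $\alpha(F)\le\eta k$. By Lemmas 12(b) and 14(b), either $\mathrm{OPT}\ge mT\ge mRk$, or the toll arcs carry at least $(1-\eta)Rk-1$ colors. Using (1) in the second case, we get in both cases
$$\mathrm{OPT}\ge(\tfrac12-\eta)(1-2\eta)\,mRk\ge(\tfrac12-2\eta)\,mRk.$$

We now remove the costs, which are integers of size $2^{O(m)}$. Let $n_0$ be the number of intervals, and let $M=\lceil mn_0/\eta\rceil$. Cut each interval of cost $w$ into $Mw+1$ open intervals of cost $1$. Choose the cut points to be distinct from each other and from all old endpoints. The chromatic number is still $2^m$.

All $2^m$ colors are present on both sides of a cut point, and only one interval changes there. So all pieces of an old interval receive the same color, and the colorings of the two graphs correspond. The new optimum lies between $M\cdot\mathrm{OPT}$ and $M\cdot\mathrm{OPT}+mn_0\le M(\mathrm{OPT}+\eta)$. The gap is therefore at least
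$$\frac{\frac12-2\eta}{1+\eta}\,m>(\tfrac12-\varepsilon)\,m.$$

The instance has size $2^{O(m)}=2^{O(k)}h^{O(1)}$, so Theorem 10 completes the proof. ∎

The chain also handles a small number of spare colors.

**Lemma 15.** *Let $(F,k)$ come from Theorem 9. Suppose that $m$ is sufficiently large, $h\le2^{m/2}$, and $\sigma\le m$. Let $\ell\ge2$ satisfy $\binom m\ell\ge k$. In time $2^{O(m)}$ we can construct an interval instance with $\sigma$ spare colors and gap*
$$\frac{\gamma m}{10\max\{\ell,\sigma+1\}}.$$

*Proof.* Take $R=\lfloor2^m/(m^3h)\rfloor$ and $g=\ell/(\sigma+1)$. Then $T\ge2^m/(2m^3)$, and Lemma 12 applies to the chain.

If $\alpha(F)\ge k$, use the zero color for the spine path, colors of weight $\ell$ for the toll paths, and colors of weight one for $Q$. This gives
$$\mathrm{OPT}\le\ell Rk+gT\sigma\le2\ell T.$$

If $\alpha(F)\le k-\gamma h$, take the coloring from Lemma 12(b), and let $X$ be the number of colors on its toll arcs. Either $\mathrm{OPT}\ge mT$, or $X+J\ge\gamma Rh-1$ and $\mathrm{OPT}\ge\Phi(X)+g\Phi(J)$. By (2), in both cases
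$$\mathrm{OPT}\ge\min\{1,g\}\,\gamma mT/5.$$
Dividing by $2\ell T$ gives the gap. ∎

### B.5 Many Scales at Once

In the chain, the number of jumps that we force is proportional to $T$. The next construction raises this to order $rT$, where $r$ is the number of scales.

**Lemma 16.** *Fix an integer $\kappa\ge2$, and let $(F,k)$ come from Theorem 9. Suppose that $m$ is sufficiently large, $h\le m^\kappa$, and $1\le\sigma\le\binom m2$. Let $\rho\ge\kappa$ and $r\ge1$ be integers with $4\rho^{3r+1}\le\sqrt m$. In time $2^{O(m)}$ we can construct an interval instance with $\sigma$ spare colors and gap $\Omega(\min\{\rho,rm/\sigma\})$.*

*Proof.* Put $\ell_i=\rho^i$ and $L_i=m^{\ell_i}$ for $1\le i\le3r+1$. Then $m^2\le L_i\le m^{\sqrt m}$. Let $T$ be a multiple of $hL_{3r}$ between $2^m/(2m^3)$ and $2^m/m^3$.

**The network.** For each *scale* $j=1,\dots,r$ we place arcs on the same nodes $1,\dots,T$. Write $L=L_{3j-2}$, and split the nodes into blocks of $hL$ consecutive nodes. Within each block, put a copy of $H$ on each residue class modulo $L$. Call the arcs of these copies *inner* arcs. Every node belongs to exactly one copy of scale $j$.

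Number the $T/h$ copies in the order of their first nodes. For $i\in\{3j-2,3j-1,3j\}$, copy $b+L_i$ is copy $b$ translated by $hL_i$. Whenever both copies exist, add the following *links of type $i$*, with tail in copy $b$ and head in copy $b+L_i$.

| Type | Links |
|---|---|
| $3j-2$ | $q_e\to p_e$ for each edge $e$ |
| $3j-1$ | $k$ arcs $t\to s$ |
| $3j$ | $\lvert V(F)\rvert-k$ arcs $t\to s$; $q_e\to p_e$ for each $e$; $u_e^-\to u_e^+$ for each $e$ and $u\in e$ |

At most $h$ links leave a copy, and at most $h$ enter it. The network has at most $3rT$ arcs.

For a link of type $i$, put $\mathrm{lo}=\mathrm{hi}=i$. For an inner arc of scale $j$, put $\mathrm{lo}=3j-2$ and $\mathrm{hi}=3j$. Every arc has length at least $L_{\mathrm{lo}}$; for links this holds because $hL_i-(h-1)L\ge L_i$.

Give each arc cost $1/\ell_{\mathrm{hi}}$, and apply Lemma 12 with $g=r/\sigma$. Its size condition holds because $r\le\log m$ and $T\le 2^m/m^3$.

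**The case $\alpha(F)\ge k$.** In each copy of scale $j$, take the paths of Lemma 13(a). Assign type $3j-2$ to the arcs of the paths from $p_e$ to $q_e$, type $3j-1$ to the arcs of the $k$ lanes, and type $3j$ to the other inner arcs.

If a copy has all its links, each of the three types has equal in-degree and out-degree at each of its nodes. For the first two types this is immediate. For the third it follows because the arcs of scale $j$ have both degrees equal to $|V(F)|$ at $s$ and $t$, and both equal to $2$ elsewhere.

At every node, match incoming arcs with outgoing arcs of the same type as far as possible. This partitions the arcs into directed paths. The number of paths of type $i$ is at most the number of missing incoming links of that type. Only the first $L_i$ copies miss any, so this number is at most
$$hL_i\le m^{2\ell_i}\le\left(\frac m{4\ell_i}\right)^{4\ell_i}\le\binom m{4\ell_i}.$$

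Give these paths distinct colors of weight $4\ell_i$. Each arc then pays at most $4$. Choosing colors of weight two for $Q$, we obtain
$$\mathrm{OPT}\le12rT+2gT\sigma=14rT.$$

**The case $\alpha(F)\le k-\gamma h$.** Take the coloring from Lemma 12(b). Call an arc *light* if its color has weight at most $\ell_{\mathrm{lo}}/2$, *heavy* if the weight exceeds $\ell_{\mathrm{hi}+1}/2$, and *regular* otherwise. Let $Y$ be the number of heavy arcs. Each of them pays more than $\rho/2$.

At most $2m^x$ colors have weight at most $x$. The light arcs with $\mathrm{lo}=i$ therefore use at most $2\sqrt{L_i}$ colors, and each color appears on at most $T/L_i$ of them. Summing over $i$, there are at most $6rT/m$ light arcs. Similarly, at most $2m^{\sqrt m}=o(T)$ regular arcs are final.

Use the incoming links of types $3j-2$ and $3j-1$ as entry arcs at scale $j$. At least $T/(2h)$ copies of each scale have all of these links. By Lemma 13, these copies have at least $\gamma rT/2$ failed traces in total, and the traces are arc-disjoint.

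We claim that every failed trace has one of the following properties:

1. It contains an arc that is not regular.
2. Its last arc is a jump or a regular final arc.
3. The successor of its last arc is not regular.

Suppose not, and let $i$ be the type of its entry link. Its color has weight in $(\ell_i/2,\ell_{i+1}/2]$, and this color continues on a regular arc starting at the end of the trace. That arc must have $\mathrm{lo}\le i\le\mathrm{hi}$. It is thus an inner arc of the same scale or a link of type $i$.

An inner arc of the same scale would belong to the same copy and would extend the trace. A link of type $3j-2$ starts at some $q_e$, where no failed trace entering at a node $p_{e'}$ ends. A link of type $3j-1$ starts at $t$, where no failed trace ends. This proves the claim.

An arc lies on at most one trace and is the successor of at most one arc. Hence
$$\gamma rT/2\le2(Y+6rT/m)+J+o(T).$$
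For large $m$ this gives $2Y+J\ge\gamma rT/3$, so $Y\ge\gamma rT/12$ or $J\ge\gamma rT/6$. By (2),
$$\mathrm{OPT}\ge\frac\rho2\,Y+\frac r\sigma\,\Phi(J)=\Omega\!\left(rT\min\left\{\rho,\frac{rm}\sigma\right\}\right).$$
Dividing by $14rT$ gives the gap. ∎

### B.6 Proof of the Tradeoff

*Proof of Theorem 4.* (a) Start with a 3SAT formula on $\nu$ variables with no repeated clause, and apply Theorem 9. Put $m=\lceil\sqrt\nu\rceil$, which we may assume is large. Then $h\le m^\kappa$ for an absolute integer constant $\kappa\ge2$.

We take $c_0<\frac12$. If $\mu<4$, the stated ratio is below one and cannot be attained, so assume $\mu\ge4$.

If $\sigma\le m^{0.9}$, apply Lemma 15 with $\ell=\kappa+1$. The gap is $\Omega(m/(\sigma+1))$. In this range $\log\mu=\Theta(\log m)$, so the gap is $\Omega(\mu/\log\mu)$.

If $\sigma>m^{0.9}$, put $\rho=\max\{\kappa,\lceil\mu\rceil\}$, which is at most $m^{0.11}$ for large $m$. Let $r$ be the largest integer with $4\rho^{3r+1}\le\sqrt m$. Then $r\ge1$ and $r=\Omega(\log m/\log\mu)$. Since $m\log m/\sigma\ge\mu-2\ge\mu/2$, both $\rho$ and $rm/\sigma$ are $\Omega(\mu/\log\mu)$. Lemma 16 gives a gap of this order.

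Choose $c_0$ smaller than the constants in both gaps. The instances have size $2^{O(m)}$. A polynomial time algorithm with ratio $c_0\mu/\log\mu$ would then decide 3SAT in time $2^{O(\sqrt\nu)}$, contradicting ETH.

(b) Fix an integer $C\ge2$. Given $(F,k)$ from Theorem 9, put $\ell=\lceil\log h\rceil$ and $m=C\ell$. Then $h\le2^{m/2}$ and $\binom m\ell\ge2^\ell\ge k$. The reduction of Lemma 15 now runs in polynomial time.

Since $\sigma=o(m)$, its gap is $\gamma C/10$ for all large $h$. The constant $C$ is arbitrary, so every constant ratio is NP-hard to attain. ∎
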